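# Local Privacy Is Equivalent to Deterministic Streaming with Deletions

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the local model of differential privacy solves the same statistical tasks as a model with neither privacy nor noise: deterministic low-space computation on a stream of insertions and deletions. The equivalence holds for every task, and rounds of interaction correspond exactly to passes over the stream.

Let the items come from a universe of size $d$. A protocol with $r$ rounds and $n$ users yields an $r$-pass algorithm that uses $\tilde O(r\epsilon^2n)$ bits and tolerates a small fraction of corrupted data. Conversely, take any $r$-pass algorithm that uses $s$ bits, works on streams of polynomial length, and tolerates a $\tau$ fraction of corrupted data. It yields an $r$-round protocol with $\mathrm{poly}(r,s,1/\tau)/\epsilon^2$ users, each sending one bit. For one round, $\tilde O(s^2/(\epsilon^2\tau^2))$ users suffice, and the exponents of $n$ and $s$ in the two conversions are optimal.

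The central step is a private, round-for-round simulation of adaptive linear measurements of infinite precision. With extra rounds, our conversion also applies to zero-error and nondeterministic algorithms. As a result, lower bounds for local privacy and statistical queries become space lower bounds.

## 1 Introduction

Suppose a company asks two teams to gather the same statistic about its customers. The first team may never see a customer's record. The second sees every record, but it has very little memory, must allow records to be withdrawn, and must be right on every input. These constraints look unrelated. Are there statistics that one team can gather and the other cannot?

For frequency estimation, the two teams use much the same tools. Bassily and Smith [BS15] built their protocol for succinct histograms from streaming techniques, and took this as a sign of a close tie between privacy and low space. Later protocols [BNST17, BNS18] were also adapted from sketches, each by hand. However, the obvious generalization is false. A randomized streaming algorithm can keep a sample of the data and so learn parity functions, which takes exponentially many users in the local model [KLNRS08]. We identify the class of streaming algorithms for which the tie is an equivalence.

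Let $\Delta$ be the set of distributions on $[d]$, where $d\ge2$. Distances between distributions are in total variation (TV). A *task* $T$ assigns to each $p\in\Delta$ a set $T(p)$ of acceptable answers. This covers estimation, testing, learning and optimization. A promise problem accepts every answer outside its promise.

**Definition 1.1 (Local protocols).** A randomizer $Q$ is $\epsilon$-LDP if $\Pr[Q(v)=z]\le e^\epsilon\Pr[Q(v')=z]$ for all items $v,v'$ and reports $z$. An *$r$-round $\epsilon$-LDP protocol* has $n$ users, split into $r$ batches. In round $t$, each user of batch $t$ sends one report from an $\epsilon$-LDP randomizer, which may depend on public coins and on earlier rounds. The protocol *solves $T$ with failure probability $\beta$* if, for every $p$, on items drawn independently from $p$, its answer lies in $T(p)$ with probability at least $1-\beta$.

A *stream* is a sequence of insertions and deletions of items. It is *legal* if no count ever becomes negative and the final count vector $x$ is nonzero. This is the strict turnstile model. The *distribution of the stream* is $x/\|x\|_1$.

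**Definition 1.2 (Deterministic streaming).** A *deterministic $r$-pass algorithm with space $s$* is an automaton with $2^s$ states that reads the stream $r$ times. It then draws its answer from a distribution determined by its final state. It *solves $T$ with tolerance $\tau$ and failure probability $\beta$* if, for every $p$ and every legal stream whose distribution is within $\tau$ of $p$, the answer lies in $T(p)$ with probability at least $1-\beta$.

The coins at the very end are there only to accommodate arbitrary search problems. If each $T(p)$ is a product of intervals and $\beta<1/2$, the coordinatewise median of the answer distribution is always acceptable. So decision problems and frequency estimation need no coins at all.

Some tolerance is necessary, since two counters decide whether $p(1)$ is exactly $1/2$ and no number of samples can. For frequency estimation, tolerance just adds $\tau$ to the error.

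Throughout, $0<\epsilon\le1$, $s\ge1$ and $0<\tau,\delta\le1/2$. The parameter $\delta$ is an extra failure probability; all privacy guarantees are pure. We count users and stored bits, and do not restrict running time or require uniformity.

### 1.1 Our Results

**Every Deterministic Streaming Algorithm Gives a Local Protocol.** Suppose an $r$-pass algorithm with space $s$ solves $T$ with tolerance $\tau$ on streams of length $\mathrm{poly}(d,r,1/\tau)$. Then an $r$-round protocol solves $T$ with $\mathrm{poly}(r,s,1/\tau)/\epsilon^2$ users (Theorem 4.3). For $r=1$, the number of users is $\tilde O(s^2/(\epsilon^2\tau^2))$. These bounds do not depend on $d$. The algorithm need not be a sketch, and its state may depend on the order of the updates.

The construction has two pieces. The first shows that the final state of the algorithm, on some stream with nearly the right distribution, is determined by a few *exact* linear measurements of $p$. The second simulates exact measurements privately. Adding noise to them does not work, because the algorithm may react arbitrarily to a tiny change. Instead, the server uses noisy reports to find answers that are exactly right for some distribution close to $p$, although it never learns which one.

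The main difficulty is to keep these answers consistent over many rounds without an exponential loss. We do so by discarding the items on which no consistent distribution can put noticeable mass. This second piece also says something about statistical queries: a deterministic algorithm that must tolerate corrupted data gains at most a polynomial factor from infinite precision.

**Every Local Protocol Gives a Deterministic Streaming Algorithm.** An $r$-round protocol with $n$ users yields an $r$-pass algorithm with space $\tilde O(r(1+\epsilon^2n))$ and tolerance $\Omega((1+\epsilon^2n)^{-1/2})$ (Theorem 5.1). Here $\tilde O$ hides logarithms of $d$, $n$ and the stream length. Together, the two directions characterize local privacy for every number of rounds (Corollary 5.2). For one round, neither exponent can be improved (Section 6.1).

**Never Being Wrong Suffices.** If the protocol may use more rounds, then determinism can be relaxed. Zero-error randomized algorithms and nondeterministic algorithms also yield local protocols (Theorem 4.6). Combined with Theorem 5.1, this derandomizes such algorithms, at a polynomial cost in space, passes and tolerance.

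**Space Lower Bounds from Privacy.** Lower bounds for the local model now apply to streaming (Section 6.2). For example, a deterministic algorithm that estimates all itemset frequencies of $L$-bit records to error $\alpha$ needs $L^{\Omega(\log(1/\alpha))}$ space or passes. Deterministic one-pass large-margin classification needs space exponential in a power of the inverse margin.

### 1.2 Other Related Work

Kasiviswanathan et al. [KLNRS08] proved that local protocols are polynomially equivalent to statistical query (SQ) algorithms, so our characterization applies to that model too. Amin, Joseph and Mao [AJM20] related local privacy to streaming algorithms whose memory is itself private. In both results, noise or privacy is built into the other model. SQ algorithms can also be run in small space on i.i.d. samples [SVW16, Fel17]. The converse fails there, since polynomial space holds enough samples to learn parity. Other work uses central privacy to make sketches robust [HKMMS20], or bounds the space that privacy requires [ELM26].

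The closest earlier result is that of Edmonds, Nikolov and Ullman [ENU20]. They characterize one-round protocols for *linear queries* by the approximate $\gamma_2$ norm. That norm is polynomially related to approximate rank [LS09], which governs deterministic *linear sketches* (see [NNW14] for frequency estimation). So the case of one round, linear queries and linear sketches can be assembled from known results. We treat all tasks, all deterministic algorithms and any number of rounds.

A line of work starting with Ganguly [Gan08] converts turnstile algorithms into linear sketches. It covers extremely long streams [LNW14, AHLW16], modular updates [HLY19] and, recently, streams of polynomial length [JLY26]. Kallaugher and Price [KP20] show its limits. Those sketches may be randomized or use modular arithmetic, and sketches of that kind cannot in general be made locally private. Theorem 4.2 belongs to this line, and borrows from [HLY19] the idea of fixing the states between many independent blocks of updates. We prove from scratch the version we need, which is deterministic, real-valued and multi-pass.

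The iteration in Section 4.3 follows the use of multiplicative weights in [HR10, Fel17].

## 2 Building Blocks

Inequalities between vectors are entrywise. We write $u|_G$ for the vector $u$ with its entries outside $G$ set to zero. For $p,q\in\Delta$ and $\theta\in[0,1]$, we often use the fact that

$$q\ge\theta\, p|_G\quad\Longrightarrow\quad \mathrm{TV}(p,q)\le1-\theta\, p(G).\tag{1}$$

### 2.1 Useful Tools

***Basic randomizer.*** Every user in our protocols sends one output of the following public-coin form of a randomizer of Duchi, Jordan and Wainwright [DJW13a].

**Algorithm 1: Basic Randomizer.** The input is $\phi\in\mathbb R^k$ with $\|\phi\|_2\le1$. The public coins give a fresh $g\sim N(0,I_{k+1})$.

1. The user appends a coordinate to $\phi$ to obtain a unit vector $\bar\phi$.
2. The user sends $b=\mathrm{sign}\langle g,\bar\phi\rangle$ with probability $\frac{e^\epsilon}{e^\epsilon+1}$, and the opposite sign otherwise.
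3. The server forms $\zeta=\sqrt{\pi/2}\cdot\frac{e^\epsilon+1}{e^\epsilon-1}\cdot b\cdot(g_1,\dots,g_k)$.

**Lemma 2.1.** *Algorithm 1 is $\epsilon$-LDP for every $g$. Fix $J$ vectors of norm at most $1$, and let $\bar\zeta$ be the average over $O(\log(2J/\delta)/(\epsilon^2\eta^2))$ users with i.i.d. inputs. With probability at least $1-\delta$, each of the $J$ vectors has inner product at most $\eta$ in absolute value with $\bar\zeta-\mathbb E\phi$.*

*Proof.* Step 2 is randomized response, which gives privacy. Since $\mathbb E[g\,\mathrm{sign}\langle g,\bar\phi\rangle]=\sqrt{2/\pi}\,\bar\phi$, the vector $\zeta$ is unbiased. Its inner product with a fixed unit vector has the magnitude of a Gaussian of variance $O(1/\epsilon^2)$. A subgaussian tail bound and a union bound finish the proof. ∎

***Optimal designs.*** We use the Kiefer–Wolfowitz theorem [KW60] (see [LS20, Theorem 21.1]). For any finite family of vectors $a_v$ spanning $\mathbb R^k$, there is a distribution $\nu$ on at most $k(k+1)/2$ of them such that $\Sigma=\sum_w\nu(w)a_wa_w^\top$ is invertible and $a_v^\top\Sigma^{-1}a_v\le k$ for all $v$.

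The theorem lets us move all estimation error onto a few known items.

**Lemma 2.2.** *Let $A$ be a real matrix with $d$ nonzero columns and at most $m$ rows, and let $\emptyset\ne G\subseteq[d]$. There are a distribution $\nu$ on $G$ and a seminorm $\|\cdot\|_*$ on $\mathbb R^d$ with the following properties.*

1. *For every $u\in\mathbb R^d$ there is $c\in\mathbb R^d$ with $Ac=A(u|_G)$ and $|c|\le\|u\|_*\,\nu$.*
2. *$\|u\|_*=m\max_f|\langle f,u\rangle|$, where $f$ ranges over at most $m^2$ vectors in $[-1,1]^d$.*
3. *From one round with $O(m^2\log(m/\delta)/(\epsilon^2\eta^2))$ users, the server obtains $\bar u\in\mathbb R^d$ such that $\|\bar u-p\|_*\le\eta$ with probability at least $1-\delta$.*

*Proof.* Apply the theorem to the columns $a_v$, $v\in G$, inside their span. Put $\phi(v)=\Sigma^{-1/2}a_v/\sqrt m$ for $v\in G$, and $\phi(v)=0$ otherwise. Then $\|\phi(v)\|_2\le1$. Write $\phi(u)=\sum_vu(v)\phi(v)$ and define

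$$\|u\|_*=m\max_{w\in\mathrm{supp}\,\nu}|\langle\phi(w),\phi(u)\rangle|.$$

Part 2 is immediate. For Part 1, take $c(w)=m\,\nu(w)\langle\phi(w),\phi(u)\rangle$. Then $Ac=\Sigma\Sigma^{-1}A(u|_G)=A(u|_G)$.

For Part 3, a user with item $v$ runs Algorithm 1 on $\phi(v)$. The server chooses $\bar u$ with $\phi(\bar u)=\bar\zeta$, and we apply Lemma 2.1 with accuracy $\eta/m$. ∎

The server may round $\bar u$ to a fine grid, so the choices it makes later raise no questions of measurability.

***A sketch that works for all inputs.*** The next lemma is an integer version of a bound of Carl and Pajor [CP88].

**Lemma 2.3.** *Let $\Gamma$ be a positive semidefinite $d\times d$ matrix with diagonal entries at most $1$, and let $0<\eta<1$. There is an integer matrix $A$, with $m=O(\eta^{-2}\log d)$ rows and entries $O(\sqrt m/\eta)$, such that $Az=0$ implies $\sqrt{z^\top\Gamma z}\le\eta\|z\|_1$.*

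*Proof.* Write $\Gamma$ as the Gram matrix of $u_1,\dots,u_d\in\mathbb R^d$, and let $S=\mathrm{conv}\{\pm u_v\}$. For an $m\times d$ standard Gaussian matrix $H$ and a standard Gaussian vector $g$, the matrix deviation inequality [Ver18, Theorem 9.1.1] states that

$$\mathbb E\sup_{u\in S}\big|\|Hu\|_2-\sqrt m\|u\|_2\big|=O\Big(\mathbb E\sup_{u\in S}|\langle g,u\rangle|\Big).$$

The right side is $O(\sqrt{\log d})$. So we can fix $H$ for which the supremum is at most $\eta\sqrt m/2$. Let column $v$ of $A$ be $Hu_v/\eta$, rounded to integers.

Suppose $Az=0$ and $\|z\|_1=1$, and put $u=\sum_vz(v)u_v\in S$. Only rounding errors contribute to $Hu$, so $\|Hu\|_2\le\eta\sqrt m/2$. Hence $\|u\|_2\le\eta$. ∎

***Projections of random signs.*** Let $U,U'$ be independent and uniform on $\{\pm1\}^d$, and let $P$ be an orthogonal projector of rank $j$. Then $\mathbb E\|P(U-U')\|_2^2=2j$. The Hanson–Wright inequality [RV13] gives, for an absolute constant $c_0>0$,

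$$\Pr\big[\|P(U-U')\|_2^2\le j\big]\le2e^{-c_0j}.\tag{2}$$

### 2.2 Exact Measurement Schemes

We pass from streaming to privacy through an intermediate model.

**Definition 2.4.** An *$r$-round scheme with $m$ measurements* accesses $p\in\Delta$ as follows. In each round it chooses some vectors $f\in\mathbb R^d$, as a deterministic function of earlier answers, and receives the exact values $\langle f,p\rangle$. It chooses at most $m$ vectors in total. The list of all answers is the *view of $p$*.

Nothing is assumed about the magnitude or conditioning of the vectors, or about the continuity of the choices. At the cost of one measurement, we always take the first vector to be the all-ones vector $\mathbf 1$.

## 3 Private Simulation of Exact Measurements

In this section we construct a protocol that outputs the exact view of a distribution close to $p$. We first treat one round, and then the general problem.

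### 3.1 The One-Round Problem

The idea is to add a little known mass to the data and let it absorb the estimation error.

**Theorem 3.1.** *For every one-round scheme with $m$ measurements, there is a one-round $\epsilon$-LDP protocol with $O(m^2\log(m/\delta)/(\epsilon^2\tau^2))$ users that, with probability at least $1-\delta$, outputs the view of a distribution within $\tau$ of $p$.*

*Proof.* Let $A$ be the matrix of measurements and put $\gamma=\tau/2$. Apply Lemma 2.2 with $G=[d]$ to obtain $\bar u$ with $\|\bar u-p\|_*\le\gamma$. The server computes $y=A(\bar u+\gamma\nu)$ and outputs $y/y_1$.

By Part 1 of the lemma, $A(\bar u-p)=Ac$ for some $c$ with $|c|\le\gamma\nu$. So $y=Aq$ for $q=p+\gamma\nu+c$. We have $q\ge p$ and $y_1=\|q\|_1\le1+2\gamma$. The output is therefore the view of $q/\|q\|_1$, which is within $2\gamma$ of $p$ by (1). ∎

***Computational efficiency.*** The design $\nu$ is a table of at most $m^2$ weighted items that does not depend on the data. Given this table, the protocol needs one column of $A$ per user and per table entry, plus $\mathrm{poly}(m,n)$ arithmetic operations. So this step preserves the efficiency of a real linear sketch and its decoder.

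### 3.2 Construction for the General Problem

With several rounds, the added mass must respect the answers already given. Suppose each round splits one cell of a partition into $k$ smaller cells and measures their masses. Mass placed in the first round is then divided again and again, and only about $k^{-t}$ of it is available to a cell in round $t$. Repeating Section 3.1 would thus need exponentially small errors.

We avoid this loss by ignoring items that earlier answers have forced to be light. Fix $m$ and $\gamma\in(0,1)$. A *fiber* is a nonempty set $F=\{q\in\Delta:A'q=y\}$, where $A'$ has at most $m$ rows, one of which is $\mathbf 1$. Define

$$\mathrm{core}(F)=\{v\in[d]:\ q(v)\ge\gamma/m\text{ for some }q\in F\}.$$

Many items may lie outside the core, but their total mass is small.

**Lemma 3.2.** *Every $q\in F$ puts mass at most $\gamma$ outside $\mathrm{core}(F)$.*

*Proof.* This mass is linear in $q$, so it is maximized at a vertex of $F$. A vertex has at most $m$ nonzero entries, and those outside the core are below $\gamma/m$. ∎

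On the core, we can replace one distribution by a similar one without changing any measurement.

**Lemma 3.3 (Exchange).** *Let $F$ be a fiber and $\emptyset\ne G\subseteq\mathrm{core}(F)$. Let $A$ have at most $m$ rows, one of which is $\mathbf 1$, and let $\|\cdot\|_*$ be the seminorm of Lemma 2.2 for $A$ and $G$. There is $z\in F$ with the following property. Whenever $p,\hat p\in\Delta$, $\hat q\in F$ and $\theta\in[0,1]$ satisfy*

$$\hat q\ge\theta\,\hat p|_G\qquad\text{and}\qquad\|p-\hat p\|_*\le\gamma^2/m,$$

*there is $q\in\Delta$ with*

$$Aq=A\big((1-\gamma)\hat q+\gamma z\big)\qquad\text{and}\qquad q\ge(1-\gamma)\theta\,p|_G.$$

*Proof.* For each $w\in\mathrm{supp}\,\nu$, choose $z_w\in F$ with $z_w(w)\ge\gamma/m$. Let $z=\sum_w\nu(w)z_w$. Then $z\in F$ by convexity, and $z\ge(\gamma/m)\nu$.

Put $u=(1-\gamma)\theta\,(p-\hat p)$. Lemma 2.2 gives $c$ with $Ac=A(u|_G)$ and $|c|\le(\gamma^2/m)\nu\le\gamma z$. Set

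$$q=(1-\gamma)\hat q+u|_G+(\gamma z-c).$$

This vector has the required image under $A$. The first two terms sum to at least $(1-\gamma)\theta\,p|_G$, and the last is nonnegative. Finally, $q$ has total mass $1$ because $\mathbf 1$ is a row of $A$. ∎

**Algorithm 2: Private Simulation of a Scheme.** Set $\gamma=\tau/(3r)$, $\eta=\gamma^2/(2m)$, $F_0=\Delta$ and $G_0=[d]$. For $t=1,\dots,r$:

1. Let $A_t$ consist of all measurements chosen by the scheme in rounds $1,\dots,t$. Let $G_t=G_{t-1}\cap\mathrm{core}(F_{t-1})$. Take $\|\cdot\|_*$ and $z$ from Lemma 3.3, applied to $F_{t-1}$, $G_t$ and $A_t$.
2. From a fresh batch of users, obtain $\bar u$ with $\|\bar u-p\|_*\le\eta$, with failure probability $\delta/r$.
3. Choose any $\hat p\in\Delta$ and $\hat q\in F_{t-1}$ such that $\|\bar u-\hat p\|_*\le\eta$ and $\hat q\ge(1-\gamma)^{t-1}\hat p|_{G_t}$.
4. Answer the measurements of round $t$ according to $q^*=(1-\gamma)\hat q+\gamma z$. Set $F_t=\{q\in\Delta:A_tq=A_tq^*\}$.

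Output the list of answers. Abort if $G_t$ is empty or Step 3 is infeasible.

**Theorem 3.4 (Privacy and error of Algorithm 2).** *Algorithm 2 is an $r$-round $\epsilon$-LDP protocol with $O(r^5m^4\log(rm/\delta)/(\epsilon^2\tau^4))$ users. With probability at least $1-\delta$, it outputs the view of a distribution within $\tau$ of $p$.*

*Proof.* Each user runs Algorithm 1 once, which gives privacy. The number of users follows from Lemma 2.2.

Since $q^*\in F_{t-1}$, we have $F_t\subseteq F_{t-1}$. Every member of $F_t$ therefore produces exactly the answers given in the first $t$ rounds.

Assume Step 2 succeeds in every round. We show by induction that the protocol does not abort, that $p(G_t)\ge1-\frac32t\gamma$, and that

$$\text{some }q_t\in F_t\text{ satisfies }q_t\ge(1-\gamma)^t\,p|_{G_t}.\tag{3}$$

For $t=0$, take $q_0=p$. Now assume these claims for $t-1$. Lemma 3.2, applied to $q_{t-1}$, gives

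$$(1-\gamma)^{t-1}\,p(G_{t-1}\setminus G_t)\le\gamma.$$

As $(1-\gamma)^{t-1}\ge2/3$, the bound on $p(G_t)$ follows. In particular, $G_t$ is nonempty.

The pair $(p,q_{t-1})$ is feasible in Step 3. Whichever pair the server chooses, $\|p-\hat p\|_*\le2\eta=\gamma^2/m$. Lemma 3.3 with $\theta=(1-\gamma)^{t-1}$ then gives (3).

The output is the view of $q_r$. By (1), $\mathrm{TV}(p,q_r)\le r\gamma+\frac32r\gamma\le\tau$. ∎

## 4 The Full Protocol

We now extract a measurement scheme from an arbitrary streaming algorithm. A *block* is a vector in $\{\pm1\}^d$. It stands for $d$ updates that insert or delete one copy of each item. An algorithm with few states cannot distinguish among large sets of blocks. We show that choosing blocks from such sets lets us steer the final counts in all but a few directions.

### 4.1 Steering a Sum of Blocks

**Lemma 4.1.** *Let $X=(X_1,\dots,X_R)$ be a random sequence of blocks with entropy at least $R(d-k)$ bits, where $k\ge1$. Let $\mu=\mathbb E\sum_iX_i$. There is a subspace $E\subseteq\mathbb R^d$ of codimension $O(k)$ such that, for every $z\in E$ with $\|z\|_2\le R/(16\sqrt d)$, there are blocks $x_i\in\mathrm{supp}\,X_i$ with*

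$$\Big\|\sum_ix_i-\mu-z\Big\|_2\le\sqrt{Rd}.$$

*If $X$ is uniform over all sequences, we may take $E=\mathbb R^d$.*

*Proof.* Let $V=\frac1R\sum_i\mathrm{Cov}(X_i)$. Let $E$ be the span of the eigenvectors of $V$ with eigenvalue at least $1/8$. In the uniform case, $V=I$.

We first bound the codimension. By subadditivity of entropy and Markov's inequality, at least half of the $X_i$ have entropy at least $d-2k$. Fix such an $i$, and let $X_i'$ be an independent copy of $X_i$. The pair $(X_i,X_i')$ has relative entropy at most $4k$ bits from uniform. By data processing, an event of uniform probability $\rho$ has probability at most $(4k+1)/\log_2(1/\rho)$ under this pair.

Let $j$ be a sufficiently large constant multiple of $k$. If $j>d$, the codimension bound is trivial. Otherwise, let $P$ be any orthogonal projector of rank $j$. By (2), $\|P(X_i-X_i')\|_2^2>j$ with probability at least $1/2$. Hence

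$$\mathrm{tr}\big(P\,\mathrm{Cov}(X_i)\big)=\tfrac12\,\mathbb E\|P(X_i-X_i')\|_2^2\ge j/4.$$

Averaging over all $i$ gives $\mathrm{tr}(PV)\ge j/8$ for every such $P$. So $V$ has fewer than $j$ eigenvalues below $1/8$.

Now, given $z$, choose $h\in E$ with $RVh=z$. Then $\|h\|_2\le1/(2\sqrt d)$. Let $Y_1,\dots,Y_R$ be independent, with

$$\Pr[Y_i=x]=\Pr[X_i=x]\,\big(1+\langle h,x-\mathbb EX_i\rangle\big).$$

These are probability distributions because $\|x-\mathbb EX_i\|_2\le2\sqrt d$. We have $\mathbb EY_i=\mathbb EX_i+\mathrm{Cov}(X_i)h$, so $\sum_iY_i$ has mean $\mu+z$. Its expected squared distance from its mean is at most $Rd$. Some outcome therefore satisfies the lemma. ∎

### 4.2 Protocols from Deterministic Algorithms

Let $M_0=Cr^4d^5/\tau^2$, where $C$ is a sufficiently large absolute constant.

**Theorem 4.2.** *For every deterministic $r$-pass algorithm with space $s$, there is an $r$-round scheme with $O(r^2s)$ measurements that has the following property. From the view of any $p\in\Delta$, one can compute the final state of the algorithm on some legal stream of length at most $M_0$ whose distribution is within $\tau/2$ of $p$.*

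*Proof.* The same stream must be used in every pass, although we learn about $p$ only gradually. We therefore commit to the stream in stages, from back to front.

*The stream.* For a large constant $C'$, set

$$R=\lceil C'r^3d^4/\tau^2\rceil,\qquad N=(r+1)R,\qquad \Lambda=\frac R{16\sqrt d},\qquad B=\big\lceil2(r+1)^{3/2}\sqrt{Rd}\,\big\rceil.$$

The stream opens by inserting $N+B$ copies of each item. It continues with $r+1$ groups of $R$ blocks, in the order group $r$, group $r-1$, …, group $0$. It closes by deleting $N$ copies of each item.

*Boxes.* A *box* is a product $S=S_1\times\dots\times S_R$ of nonempty sets of blocks. For $X$ uniform on $S$, define the potential

$$\Psi(S)=\frac{\mathbb E\|\sum_iX_i\|_2^2}{Rd}+\frac{Rd-\log_2|S|}{Rs}.$$

Both terms are nonnegative, and the full box has potential $1$.

Fix the state in which the algorithm enters a group during some pass. The sequence of states after the $R$ blocks partitions $S$ into at most $2^{Rs}$ cells, each of which is a box. Choose a cell with probability proportional to its size. In expectation, the first term of $\Psi$ is unchanged. The second grows by the entropy of the choice divided by $Rs$, which is at most $1$. So some cell has potential at most $\Psi(S)+1$. To *refine* the group is to replace $S$ by such a cell. All members of that cell lead to the same exit state in this pass.

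After at most $r$ refinements, $\Psi(S)\le r+1$. Lemma 4.1 then applies with $k=(r+1)s$ and $\|\mu\|_2\le\sqrt{(r+1)Rd}$. It gives a subspace $E(S)$ of codimension $O(rs)$ such that every $z\in E(S)$ with $\|z\|_2\le\Lambda$ satisfies

$$\Big\|\sum_ix_i-z\Big\|_2\le\frac B{r+1}\quad\text{for some }(x_1,\dots,x_R)\in S.\tag{4}$$

*The scheme.* Every group starts with the full box. Let $E_0=\mathbb R^d$, and write $\Pi_t$ for the orthogonal projector onto $E_t$. For $t=1,\dots,r$:

1. Run pass $t$ through the opening insertions. Then refine groups $r,r-1,\dots,t$ in order. Each refinement fixes the state entering the next group.
2. Let $S$ be the box of group $t$, and put $E_t=E_{t-1}\cap E(S)$.
3. Measure $p$ along a basis of $E_{t-1}\cap E_t^\perp$. These $O(rs)$ measurements determine $z_{t-1}=\Lambda(\Pi_{t-1}-\Pi_t)p$.
4. Fix group $t-1$ permanently to a member of its box that satisfies (4) for $z_{t-1}$.
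5. Finish pass $t$ by running the algorithm on groups $t-1,\dots,0$, which are now all fixed, and on the closing deletions.

Step 4 is possible for the following reason. The box $S'$ of group $t-1$ has not changed since iteration $t-1$, so $z_{t-1}\in E_{t-1}\subseteq E(S')$. Also, $\|z_{t-1}\|_2\le\Lambda$. Steps 1 and 2 use only answers from earlier rounds, so this is an $r$-round scheme.

*Correctness.* The scheme never fixes group $r$, and it does not know $z_r=\Lambda\Pi_rp$. For the analysis, choose a member of that group's box that satisfies (4) for $z_r$. Boxes only shrink, so the resulting stream produces the simulated states in every pass.

The vectors $z_0,\dots,z_r$ sum to $\Lambda p$. The final count vector is thus $x=\Lambda p+B\mathbf 1+e$, where $\|e\|_2\le B$. It follows that $x\ge\Lambda p$ and $\|x\|_1\le\Lambda+2Bd$.

Every count is at least $B$ throughout the blocks, and then decreases to its value in $x$. So the stream is legal. Its length is $(3N+B)d\le M_0$. By (1), its distribution is at distance at most

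$$2Bd/\Lambda=O\big(r^{3/2}d^2/\sqrt R\big)\le\tau/2$$

from $p$. ∎

**Theorem 4.3 (From streaming to privacy).** *Suppose a deterministic $r$-pass algorithm with space $s$ solves $T$ with tolerance $\tau$ and failure probability $\beta$ on streams of length at most $M_0$. Then an $r$-round $\epsilon$-LDP protocol with one-bit reports solves $T$ with failure probability $\beta+\delta$. Its number of users is*

$$O\!\left(\frac{s^2\log(s/\delta)}{\epsilon^2\tau^2}\right)\ \text{ if }r=1,\qquad O\!\left(\frac{r^{13}s^4\log(rs/\delta)}{\epsilon^2\tau^4}\right)\ \text{ in general.}$$

*Proof.* Simulate the scheme of Theorem 4.2 using Theorem 3.1 or Theorem 3.4, with $\tau/2$ in place of $\tau$. With probability at least $1-\delta$, the server obtains the final state of the algorithm on a legal stream within $\tau$ of $p$. It then draws the answer as the algorithm would. ∎

### 4.3 Protocols from Algorithms That Never Err

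**Definition 4.4.** A *certifying algorithm* for $T$ with tolerance $\tau$ is a distribution over nondeterministic $r$-pass automata with $2^s$ states, whose accepting final states are labeled by answers. It must satisfy two conditions.

- Every legal stream has an accepting run with probability at least $1/2$.
- Every accepting run on a legal stream gives an answer that lies in $T(p)$ for all $p$ within $\tau$ of the stream's distribution.

This includes nondeterministic algorithms, and zero-error algorithms with free access to random bits. Below, the conditions need only hold for streams of length at most $M_0$.

**Lemma 4.5.** *Given a certifying algorithm and $\hat p\in\Delta$, there are an answer $a$ and a matrix $A$ with $O(rs)$ rows, one of which is $\mathbf 1$, such that the following holds. If $p$ is within $\tau/2$ of some $q\in\Delta$ with $Aq=A\hat p$, then $a\in T(p)$.*

*Proof.* Set $R=\lceil C'd^4/\tau^2\rceil$, $\Lambda=R/(32\sqrt d)$ and $B=\lceil3\sqrt{Rd}\,\rceil$. Consider the stream that inserts $\lceil\Lambda\hat p(v)\rceil+B+R$ copies of each item $v$, applies blocks $X_1,\dots,X_R$, and deletes $R$ copies of each item.

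By Markov's inequality, at least $3/4$ of all block sequences satisfy $\|\sum_iX_i\|_2\le2\sqrt{Rd}$. Their streams are legal. By averaging, some automaton in the distribution accepts at least half of these streams. Choose an accepting run for each one that it accepts.

Classify these sequences by the final state and by the states at the $R+1$ block boundaries in every pass. There are at most $2^{3rRs}$ classes. Let $X$ be uniform on the largest class, and let $a$ be that class's answer. Then $X$ has entropy at least $R(d-5rs)$, and $\|\mathbb E\sum_iX_i\|_2\le2\sqrt{Rd}$. Take $E$ from Lemma 4.1. Let the rows of $A$ be $\mathbf 1$ and a basis of $E^\perp$.

If $Aq=A\hat p$, then $\Lambda(q-\hat p)$ lies in $E$ and has norm at most $2\Lambda$. Lemma 4.1 gives blocks $x_i\in\mathrm{supp}\,X_i$ whose sum is within $B$ of this vector. Splicing runs at the common boundary states gives an accepting run on the corresponding stream, with answer $a$.

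The final counts of this stream satisfy $x\ge\Lambda q$ and $\|x\|_1\le\Lambda+(2B+1)d$. So the stream is legal, and by (1) it is within $\tau/2$ of $q$. It is therefore within $\tau$ of $p$. ∎

The protocol keeps a guess $\hat p$ and privately checks whether its certificate also applies to $p$. If not, the check shows how to improve the guess.

**Theorem 4.6.** *If $T$ has an $r$-pass certifying algorithm with space $s$ and tolerance $\tau$, then an $\epsilon$-LDP protocol solves $T$ with failure probability $\delta$. It uses $O((rs/\tau)^4\log d)$ rounds and $\mathrm{poly}(r,s,1/\tau,\log d,\log(1/\delta))/\epsilon^2$ users.*

*Proof.* Let $m=O(rs)$ bound the number of rows in Lemma 4.5. Put $\gamma=\tau/6$ and $\eta=\gamma^2/m^2$. Start with $\hat p$ uniform, and repeat the following at most $1+8\eta^{-2}\ln d$ times.

1. Take $(a,A)$ from Lemma 4.5. Let $F=\{q\in\Delta:Aq=A\hat p\}$ and $G=\mathrm{core}(F)$.
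2. Let $f$ range over the indicator of $G$ and the vectors in Part 2 of Lemma 2.2 for $A$ and $G$. Estimate each $\langle f,p\rangle$ to within $\eta/4$, using fresh users and Lemma 2.1 with $k=1$.
3. If every estimate is within $3\eta/4$ of $\langle f,\hat p\rangle$, output $a$.
4. Otherwise, take a violating $f$, and negate it if its estimate is below $\langle f,\hat p\rangle$. Multiply each $\hat p(v)$ by $e^{\eta f(v)/2}$ and renormalize.

With the stated number of users, all estimates are accurate with probability at least $1-\delta$. Assume they are.

In Step 4 we have $\langle f,p-\hat p\rangle\ge\eta/2$. By Hoeffding's lemma, the update lowers $\mathrm{KL}(p\|\hat p)$ by at least $\eta^2/4-\eta^2/8=\eta^2/8$. This divergence is at most $\ln d$ initially, so the protocol produces an output.

At that point $\|p-\hat p\|_*\le m\eta=\gamma^2/m$. By Lemma 3.2, we also have $p(G)\ge\hat p(G)-\eta\ge1-2\gamma$. Apply Lemma 3.3 with $\hat q=\hat p$ and $\theta=1$. Since $\hat p$ and $z$ both lie in $F$, so does the resulting $q$. By (1), $\mathrm{TV}(p,q)\le3\gamma=\tau/2$. Lemma 4.5 now gives $a\in T(p)$. ∎

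## 5 Deterministic Algorithms from Local Protocols

For the converse, we do not sample the protocol's transcript. We compute an approximation to its whole distribution, one round per pass.

**Theorem 5.1 (From privacy to streaming).** *Suppose an $r$-round $\epsilon$-LDP protocol with $n$ users solves $T$ with failure probability $\beta$. Let $\tau=\delta/(12\sqrt{1+\epsilon^2n})$. For every $M$, a deterministic $r$-pass algorithm solves $T$ with tolerance $\tau$ and failure probability $\beta+\delta$ on streams of length at most $M$. Its space is*

$$O\big(r\,(1+\epsilon^2n)\,\delta^{-2}\log d\,\log(Mdn/\delta)\big).$$

*Proof.* For an $\epsilon$-LDP randomizer $Q$, let $Q_v$ be its output distribution on item $v$, and let $Q_p=\sum_vp(v)Q_v$. Define a vector indexed by reports:

$$\psi_Q(v)=e^{\epsilon/2}\,(Q_v-Q_1)/\sqrt{Q_1}.$$

Privacy gives $\|\psi_Q(v)\|_2^2\le e^\epsilon(e^\epsilon-1)^2\le9\epsilon^2$. It also gives $Q_p\ge e^{-\epsilon}Q_1$. Bounding KL divergence by $\chi^2$ divergence, we obtain

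$$\mathrm{KL}(Q_q\|Q_p)\le\Big\|\sum_v\big(q(v)-p(v)\big)\psi_Q(v)\Big\|_2^2.\tag{5}$$

The algorithm finds a distribution $q_t$ in pass $t$. Let $\hat P_t$ be the law of the public coins and the first $t$ rounds of reports when each batch $j\le t$ draws its items from $q_j$.

Before pass $t$, the algorithm knows $\hat P_{t-1}$. It therefore knows the positive semidefinite matrix

$$\Gamma_t(v,v')=\mathbb E_{\hat P_{t-1}}\sum_Q\langle\psi_Q(v),\psi_Q(v')\rangle,$$

where the sum runs over the $n_t$ randomizers assigned in round $t$. The diagonal entries of $\Gamma_t$ are at most $9\epsilon^2n_t$. Write $\|z\|_{(t)}=\sqrt{z^\top\Gamma_tz}$.

Apply Lemma 2.3 to $\Gamma_t/(9\epsilon^2n_t)$ with $\eta=\tau$, obtaining $A_t$. In pass $t$, the algorithm computes $A_tx$ and $\|x\|_1$ with integer counters. Let $p'=x/\|x\|_1$. By a fixed rule, the algorithm chooses $q_t\in\Delta$ with $A_tq_t=A_tp'$. It stores only the counters from all passes, since they determine everything else. This gives the space bound.

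Let $p$ be within $\tau$ of $p'$, and let $P$ be the law of the protocol's transcript on $p$. Then

$$\|q_t-p\|_{(t)}\le\|q_t-p'\|_{(t)}+\|p'-p\|_{(t)}\le3\epsilon\sqrt{n_t}\,(2\tau+2\tau).$$

The chain rule for $\mathrm{KL}(\hat P_r\|P)$ averages over histories drawn from $\hat P_{t-1}$, exactly as $\Gamma_t$ does. So (5) gives

$$\mathrm{KL}(\hat P_r\|P)\le\sum_t\|q_t-p\|_{(t)}^2\le144\,\epsilon^2n\tau^2\le\delta^2.$$

By Pinsker's inequality, $\mathrm{TV}(\hat P_r,P)\le\delta$. After its last pass, the algorithm draws a transcript from $\hat P_r$ and answers as the server would. ∎

Theorems 4.3 and 5.1 together give the characterization.

**Corollary 5.2.** *Fix $\epsilon\in(0,1]$, a task for each universe size $d$, and $r\le\mathrm{polylog}(d)$. The following are equivalent as $d\to\infty$.*

1. *For every constant $\beta>0$, an $r$-round $\epsilon$-LDP protocol with $\mathrm{polylog}(d)$ users solves the task with failure probability $\beta$.*
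2. *For every constant $\beta>0$, a deterministic $r$-pass algorithm with $\mathrm{polylog}(d)$ space solves the task with tolerance $1/\mathrm{polylog}(d)$ and failure probability $\beta$, on streams of length at most $d^6$.*

## 6 Lower Bounds

In this section, algorithms are required to work on streams of length at most $M_0$, for the tolerance used in each argument. Deterministic algorithms use no final coins.

### 6.1 Tightness of the One-Round Conversions

***The exponent of $s$ in Theorem 4.3.*** Consider learning $p$ to a small constant TV error. Storing all counts solves this task with constant tolerance and $s=O(d\log d)$. A local protocol needs $\Omega(d^2/\epsilon^2)=\tilde\Omega(s^2/\epsilon^2)$ users [DJW13b].

***The exponent of $n$ in Theorem 5.1.*** Frequency estimation to error $\alpha$ is possible with $\epsilon^2n=O(\alpha^{-2}\log d)$ [BS15]. The following version of Ganguly's bound [Gan08] shows that space nearly linear in $\epsilon^2n$ is needed.

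**Claim 6.1.** *Let $\alpha\le1/4$ and $d\ge\alpha^{-2}$. A deterministic one-pass algorithm that estimates every frequency to within $\alpha$ has space $\Omega(\alpha^{-2})$.*

*Proof.* Theorem 4.2 with $\tau=2\alpha$ gives a matrix $A$, with $O(s)$ rows including $\mathbf 1$, such that $Ap$ determines every $p(v)$ to within $2\alpha$.

If $Az=0$ and $\|z\|_1=2$, the positive and negative parts of $z$ are distributions with the same view. Hence $\|z\|_\infty\le2\alpha\|z\|_1$ on the kernel of $A$. By duality, each standard basis vector is within $2\alpha$ of the row space in $\ell_\infty$.

For $k=\lfloor\alpha^{-2}\rfloor$, we thus obtain a $k\times k$ matrix $W$ of rank $O(s)$ whose entries are within $2\alpha$ of the identity's. Its rank is at least $(\mathrm{tr}\,W)^2/\|W\|_F^2=\Omega(k)$. ∎

### 6.2 Space Lower Bounds from Privacy

Let items be records $v\in\{0,1\}^L$, and let $\chi_u(v)=(-1)^{\langle u,v\rangle}$. The frequency of an *itemset* $I\subseteq[L]$ is the fraction of records with $v_i=1$ for all $i\in I$.

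**Corollary 6.2.** *Consider a deterministic, zero-error or nondeterministic algorithm with $r$ passes and space $s$.*

1. *If it estimates the mean of every $\chi_u$ to within $1/8$, then $rs=2^{\Omega(L)}$.*
2. *If it estimates every itemset frequency to within a sufficiently small constant $\alpha$, then $rs=L^{\Omega(\log(1/\alpha))}$.*

*Proof.* Let $p_u$ be uniform on $\{v:\chi_u(v)=1\}$, where $u$ lies in a known set $U$ of nonzero vectors. Identifying $u$ takes $\Omega(|U|)$ users under $1$-LDP. This is the standard parity lower bound (cf. [KLNRS08]). Indeed, by (5), Parseval's identity and the chain rule, the divergence of the transcript on uniform data from the transcript on $p_u$ averages at most $9n/|U|$ over $u$.

An estimate of each $\chi_u$, $u\in U$, to within $1/4$ identifies $u$. For Part 1, take all nonzero $u$ and $\tau=1/16$, and apply Theorem 4.6.

For Part 2, take $\tau=\alpha$ and all $u$ of weight $k=\lfloor\log_3(1/(8\alpha))\rfloor$. Expanding $\chi_u(v)=\prod_{i:u_i=1}(1-2v_i)$ expresses it in itemset indicators whose coefficients have total absolute value $3^k$. So its mean is estimated to within $2\alpha3^k\le1/4$. Theorem 4.6 gives $\mathrm{poly}(rsL/\alpha)\ge\binom Lk$. ∎

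Both tasks can be solved in $\mathrm{poly}(L,1/\alpha)$ space by a bounded-error algorithm, using sampling [MW10]. They can also be solved in that space deterministically if there are no deletions, using merge-and-reduce [BCEG07]. So the equivalence fails if we allow random errors or forbid deletions.

Because Theorem 4.3 preserves rounds, lower bounds on interaction transfer as well. Dagan and Feldman [DF20] consider labeled points of a Boolean cube of dimension $\mathrm{poly}(1/\rho)$ that are linearly separable with normalized margin $\rho$. They show that a one-round $1$-LDP learner with expected error at most $1/4$ needs $\exp(\rho^{-\Omega(1)})$ users.

**Corollary 6.3.** *On that universe, suppose a deterministic one-pass algorithm outputs a classifier with error at most $1/10$ whenever some halfspace classifies $99\%$ of the remaining points correctly with margin $\rho$. Then its space is $\exp(\rho^{-\Omega(1)})$.*

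*Proof.* With tolerance $1/100$, the algorithm learns every distribution of margin $\rho$ to error $0.11$. Theorem 4.3 with $\delta=1/10$ gives a one-round learner with $O(s^2\log(2s))$ users and expected error below $1/4$. ∎
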